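# Sampling Max Flows for Pollution Aware Traffic Routing in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A city can spread its traffic pollution by rotating among randomly chosen maximum flows. Suriyanarayanan, Paruchuri and Varma gave a Markov chain on the max flows of a planar network, viewed as sets of paths, whose limiting probabilities are proportional to $\lambda^{\text{total length}}$. Their theorem has no time bound. We sample this distribution in polynomial time on planar networks of unit-capacity lanes, for any flow value, once the weight of each lane is below a constant depending only on the junction degree. The proof writes the requirement that paths be simple as a signed perturbation of a permanent, and shows that the perturbation preserves log-concavity. When paths cannot share junctions, we remove planarity and find the exact threshold. Sampling takes polynomial time if the weighted adjacency matrix has spectral radius at most $1$, and is NP-hard if radius $1+\gamma$ is allowed, for any $\gamma>0$.

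## 1 Introduction

People who live beside heavily used roads breathe the exhaust of the same traffic every day. Kamishetty, Vadlamannati and Paruchuri (2020) suggested rotating traffic among several maximum flows, which keeps the throughput of the network and shares out the emissions.

Suriyanarayanan, Paruchuri and Varma (2023) obtain such flows by sampling. They represent an integer max flow as a set $x$ of paths of total length $|x|$. Their main theorem states that a face-rerouting chain on a planar network converges to
$$\pi(x)=\lambda^{|x|}/Z .$$
They note that the chain is not rapidly mixing, and they leave non-planar networks for future work.

Recent algorithms for counting integer flows do not give a sampler for $\pi$. They treat a flow as a vector of edge values, which may contain circulations. Discarding such samples can be exponentially slow, since every free city block can carry its own circulation. Erasing the circulations biases the routes.

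**Our Contributions.**

1. We give a polynomial-time sampler for $\pi$, and an approximation scheme for $Z$, on planar networks with junction degree at most $\Delta$ and lane weights at most $\Delta^{-O(1)}$. The condition involves neither the size of the network nor the number of paths (see Section 3).
2. For vertex-disjoint paths we obtain the same guarantees on every network of spectral radius at most $1$. This covers flyovers, several sources and destinations, and one-way lanes with turn restrictions (see Sections 4.1 and 4.2).
3. Unless NP = RP, the constant $1$ is optimal, and some inverse-polynomial bound in $\Delta$ is necessary in the first result (see Section 4.3).

We treat a road of capacity $c$ as $c$ parallel lanes, so a flow records which lane each path uses. With unit capacities this is exactly the distribution of Suriyanarayanan et al. With larger capacities it is their distribution on the network of lanes. We do not settle the variant in which the lanes of a road are indistinguishable.

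## 2 Related Works

**Sampling simple paths.** The face-rerouting chain comes from Montanari and Penna (2015), who treat one simple path and prove rapid mixing for a variant on vertically monotone lattice paths. Berretti and Sokal (1985) and Randall and Sinclair (2000) sample lattice walks by growing and shrinking them. Our chain is of this kind. It is the tree walk of Sinclair and Jerrum (1989), guided by weights that are accurate only on average. Rohatgi et al. (2025) also study that walk under average-case errors.

**Counting integer flows.** Cryan, Dyer and Randall (2010) count flow vectors when capacities are large. OpenAI (2026b) counts cell-bounded contingency tables with arbitrary binary data. Chen and Liu (2026, Corollary C.22) allow log-concave edge weights with polynomially bounded capacities. None of these results excludes circulations.

**Common bases of two matroids.** OpenAI (2026a) and Chen and Liu (2026) approximate the number of common bases, extending the permanent algorithm of Jerrum, Sinclair and Vigoda (2004). We use a general theorem of Chen and Liu as a subroutine. Their closest application estimates the probability that disjoint paths *exist* under independent edge failures, extending Feng, Fu and Guo (2026). We count the path systems themselves.

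**Other borrowed ideas.** The expansion in Section 3.3 follows the lace expansion of Brydges and Spencer (1985). Section 4.1 combines the random arrows of Kempe, Kleinberg and Tardos (2003) with the correspondence between linkages and matchings of Ingleton and Piff (1973). The hardness proofs use the amplification method of Jerrum, Valiant and Vazirani (1986), which Najt, DeFord and Solomon (2019) applied to planar cycles.

## 3 Sampling Integer Max Flows in Polynomial Time

A road network is a loopless undirected multigraph $G=(V,E)$ with source $s$ and destination $t$. Its edges are *lanes* of capacity one. Junctions other than $s,t$ are *inner*. Let $k\ge1$ be the max flow value, and let $\Omega$ consist of all sets of $k$ edge-disjoint simple $s$–$t$ paths. A lane of length $\ell_e$ has weight $w_e=\lambda^{\ell_e}$, given as a positive rational. Thus $Z=\sum_{x\in\Omega}\prod_{e\in x}w_e$.

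An *FPRAS* returns an estimate within a factor $1\pm\varepsilon$ with probability at least $3/4$. A *sampler* returns a state whose law is within total variation distance $\varepsilon$ of the target. Both run in time polynomial in the input size and $1/\varepsilon$.

**Theorem 1.** *Fix $\Delta\ge2$. Suppose that $G-\{s,t\}$ is planar, every inner junction has degree at most $\Delta$, and $w_e\le\Delta^{-230}$ for every lane. Then $\pi$ has a sampler and $Z$ has an FPRAS.*

The degrees of $s$ and $t$ are unrestricted, so $k$ may grow with the network. We have not optimized the constant $230$. The proof uses two known results.

**Fact A** (Chen and Liu 2026, Theorem 1.6). *Let $\mu,\nu:2^U\to\mathbb R_{\ge0}$ be given by evaluation oracles. Suppose their generating polynomials, such as $\sum_T\mu(T)\prod_{u\in T}x_u$, are log-concave on the positive orthant. Suppose we are given a set in each support, and a bound $\mathcal R$ on the ratio of any two nonzero values of either function. Then $\sum_T\mu(T)\nu(U\setminus T)$ has an FPRAS using $\mathrm{poly}(|U|,\log\mathcal R,1/\varepsilon)$ arithmetic operations and oracle calls.*

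We also measure time in arithmetic operations.

**Fact B** (Brändén and Huh 2020). *A homogeneous polynomial of degree $d$ with nonnegative coefficients is Lorentzian if and only if its support is M-convex and the Hessian of each partial derivative of order $d-2$ has at most one positive eigenvalue. Nonzero Lorentzian polynomials are log-concave on the positive orthant. The bases of a matroid form an M-convex set. Products of nonnegative linear forms are Lorentzian, and so are matroid basis polynomials with positive element weights.*

### 3.1 A Markov Chain on Partial Flows

Our chain builds the paths one after another and may backtrack. Its states form a rooted tree of depth at most $N$. Some leaves are *complete* and carry positive weights. Let $\omega(Q)$ be the total weight of the complete leaves at or below $Q$, and let $\omega_0>0$ be its value at the root.

The chain is steered by a *guide* $g$ which satisfies, for some $K\ge1$,
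$$g(Q)\ge\omega(Q),\qquad \sum_{Q\text{ at depth }j}g(Q)\le K\omega_0\quad\text{for all }j. \tag{1}$$

> **Algorithm 1: one step of $M_{\text{grow}}$ from state $Q$.**
>
> 1. Obtain estimates $\hat g\in[g,2g]$ for $Q$ and its children. Each estimate is computed once and stored.
> 2. Take one of the following actions, with probability proportional to its weight:
>    - move to the parent, if there is one, with weight $\hat g(Q)$;
>    - move to a child $Q'$, with weight $\hat g(Q')$;
>    - if $Q$ is complete, stop and return $Q$, with weight $\varepsilon^2\omega(Q)/N$.

### 3.2 Rate of Convergence

**Lemma 2.** *Started at the root, $M_{\mathrm{grow}}$ stops after at most $12KN^2/\varepsilon^2$ expected steps. Its output is within total variation distance $\varepsilon/2$ of the law $\omega/\omega_0$ on complete leaves.*

*Proof.* Regard the weights as conductances, and join all stopping edges to one ground node. We use standard facts on electrical networks (Lyons and Peres 2016, Chapter 2).

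Send a unit flow from the root to the ground by putting $\omega(Q)/\omega_0$ on the edge into $Q$ and on its stopping edge, if it has one. By (1), each level of the tree contributes at most $1/\omega_0$ to the energy. The stopping edges contribute $N/(\varepsilon^2\omega_0)$.

The unit current has the least energy among unit flows. Its value $\theta(Q)$ on a stopping edge is the probability of returning $Q$. Therefore
$$\frac{N}{\varepsilon^2}\sum_{Q\text{ complete}}\frac{\theta(Q)^2}{\omega(Q)}\le R_{\rm eff}\le\frac{N}{\omega_0}+\frac{N}{\varepsilon^2\omega_0}.$$
So the $\chi^2$-divergence of $\theta$ from $\omega/\omega_0$ is at most $\varepsilon^2$, which gives the distance bound.

The conductances sum to at most $3KN\omega_0$. By the commute-time identity, the expected time is at most $6KN\omega_0R_{\rm eff}\le12KN^2/\varepsilon^2$. ∎

Suppose that $K$ and $N$ are polynomial, that children and leaf weights are computable in polynomial time, and that $g$ has an FPRAS. Then Lemma 2 gives a sampler. Cut the run off after $48KN^2/\varepsilon^3$ steps and return a fixed solution, which adds at most $\varepsilon/4$ to the error. Take medians so that all requested estimates are correct with probability at least $1-\varepsilon/4$. On that event the run agrees with one in which all estimates were drawn in advance and the wrong ones were corrected.

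The rest of this section constructs the guide.

### 3.3 Flows as a Perturbed Permanent

We define a matrix $A$ of order $N=3|E|+k$, and write its entries as (column, row). A lane $e=uv$ has columns $c_e,c_{e,u},c_{e,v}$ and rows $r_e,r_{e,u},r_{e,v}$. There are also source columns $s_1,\dots,s_k$ and destination rows $t_1,\dots,t_k$. Put $z_e=1/(2w_e)$ and $z=\min_e z_e\ge\Delta^{229}$. The nonzero entries are as follows.

- *Internal entries.* For each end $u$ of $e$, the entries $(c_e,r_{e,u})$ and $(c_{e,u},r_e)$ equal $1$, and $(c_{e,u},r_{e,u})$ equals $z_e$.
- *External entries*, all equal to $1$. These are $(s_i,r_{e,s})$, $(c_{e,t},t_i)$, and the *turns* $(c_{e,v},r_{f,v})$ for distinct lanes $e,f$ at an inner junction $v$. Such a turn *leaves* $e$ and *enters* $f$.

A *matching* is a set of nonzero entries in distinct rows and columns. Its weight is their product. For a matching $Q$, let $A-Q$ be the matrix left after deleting its rows and columns.

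In a perfect matching, $c_e$ takes one of $r_{e,u},r_{e,v}$, and $r_e$ takes one of $c_{e,u},c_{e,v}$. One row and one column of $e$ remain, and there are two cases.

- They are matched to each other. The lane is *unused*. This can happen in two ways, of total weight $1/w_e$.
- Both are matched externally. The lane is entered once and left once, possibly at the same end. Its two internal entries are then forced and equal $1$.

A perfect matching thus describes $k$ routes from $s$ to $t$ and some closed tours, with no lane used twice. We must exclude the tours, and the routes that repeat a junction.

**Definition (Strands and clusters).** A *strand* of length $L\ge1$ is a matching of the following form. It has turns $\tau_0,\dots,\tau_L$, where $\tau_{i-1}$ enters and $\tau_i$ leaves a lane $e_i$, and $e_1,\dots,e_L$ are distinct. Its other entries are the forced internal entries of these lanes. It is *closed* if $\tau_0=\tau_L$, and *open* otherwise.

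A strand is *bad* if it is closed, or if $\tau_0$ and $\tau_L$ are at the same junction and none of its other turns is. A matching is *good* if it contains no bad strand. A *cluster* is a strand that is the union of the bad strands it contains.

A strand has weight $1$, and has $3L$ or $3L+1$ columns. Let $Y(A')$ be the total weight of the good perfect matchings of a submatrix $A'$. Good perfect matchings of $A$ describe exactly the members of $\Omega$, with labelled sources and destinations. Hence
$$Y(A)=(k!)^2\,Z\Big/\prod_e w_e. \tag{2}$$

For a cluster $\sigma$, let $J(\sigma)=\sum_{\mathcal F}(-1)^{|\mathcal F|}$. Here $\mathcal F$ ranges over the families of bad strands with union $\sigma$ and connected intersection graph. At most one open bad strand in $\sigma$ starts at each turn. So $\sigma$ contains at most $L+1$ bad strands, and $|J(\sigma)|\le2^{L+1}$.

**Lemma 3.** *For every matching $Q$,*
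$$Y(A-Q)=\sum_{\mathcal S}\operatorname{per}(A-Q-\mathcal S)\prod_{\sigma\in\mathcal S}J(\sigma),$$
*where $\mathcal S$ ranges over families of clusters in $A-Q$ with pairwise disjoint rows and columns.*

*Proof.* Let $M$ be a perfect matching of $A-Q$. The indicator that $M$ is good equals $\sum_{\mathcal F}(-1)^{|\mathcal F|}$, over all families of bad strands in $M$. Split each family into the components of its intersection graph. Strands in $M$ are intervals of the routes and tours of $M\cup Q$, or whole tours. So the union of each component is a cluster. The indicator therefore equals $\sum_{\mathcal S}\prod_{\sigma\in\mathcal S}J(\sigma)$, over families of disjoint clusters in $M$. Multiply by the weight of $M$ and sum over $M$. ∎

The terms of this expansion have both signs. We control them with the following quantity. For a nonnegative square matrix $B$ of order at least two, let $B^{c,c'}$ be obtained by overwriting column $c'$ with a copy of column $c$. Define
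$$m(B)=\min_{c\ne c'}\sqrt{\operatorname{per}B^{c,c'}\cdot\operatorname{per}B^{c',c}}.$$

**Lemma 4.** *Let $\sigma$ be a cluster of length $L$. By setting some entries to zero in the submatrix of $A$ on the rows and columns of $\sigma$, we can obtain in polynomial time a matrix $A_\sigma$ with $m(A_\sigma)\ge z^{L/6}$. Each column of $A_\sigma$ has at most six nonzero entries, and every turn kept is at a junction where $\sigma$ turns.*

The proof is in the Appendix. It shows that traffic through a cluster can be rerouted so as to gain a factor $z$ on a third of its lanes.

### 3.4 Log-Concavity of Perturbed Permanents

Let $R$ be a set of rows. Let each element $u$ of a finite set $U$ carry a nonzero vector $v_u\in\mathbb R_{\ge0}^R$. For $B\subseteq U$, let $R(B)$ be the union of the supports of its vectors. Call $B$ a *block* if $|R(B)|=|B|\ge2$ and $m(B)>0$, where $B$ is read as a square matrix with rows $R(B)$.

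**Lemma 5.** *Let real numbers $\delta_B$, indexed by blocks, satisfy*
$$\sum_{B\ni u}|B|\,|\delta_B|/m(B)\le1\qquad\text{for every }u\in U.$$
*For $T\subseteq U$ with $|T|=|R|$, let $\operatorname{per}T$ be the permanent of its vectors on $R$, and put*
$$F(T)=\operatorname{per}T\prod_{B\subseteq T}\Big(1+\frac{\delta_B}{\operatorname{per}B}\Big).$$
*Put $F=0$ on other sets. Then $m(B)\le\operatorname{per}B$ for every block, each factor in the product is at least $1/2$, and the generating polynomial of $F$ is Lorentzian. Moreover,*
$$F(T)=\sum_{\mathcal B}\operatorname{per}(T-\mathcal B)\prod_{B\in\mathcal B}\delta_B. \tag{3}$$
*Here $\mathcal B$ ranges over families of blocks in $T$ with disjoint row sets, and $T-\mathcal B$ omits their elements and rows.*

*Proof.* We may assume $|R|\ge2$. For $|I|=|R|-2$ and $e,f\notin I$, let $P_{ef}$ be the permanent with columns $I,e,f$. We allow $e=f$. Then $P$ is a principal submatrix of the Hessian of $\partial^I\prod_{r\in R}\sum_uv_u(r)x_u$. By Fact B it has at most one positive eigenvalue. In particular $P_{ee}P_{ff}\le P_{ef}^2$, which is Alexandrov's inequality.

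The same inequality inside a block gives $m(B)\le\operatorname{per}B$. Hence $|\delta_B|/\operatorname{per}B\le1/2$. So $F(T)>0$ exactly when $\operatorname{per}T>0$. The support of $F$ is therefore empty or the set of bases of a transversal matroid.

*Blocks in a basis are disjoint.* A nonempty proper subset $X$ of a block has $|R(X)|>|X|$. Otherwise, copying a column of $X$ over a column outside $X$ would give permanent zero. Now let $B\ne B'$ be blocks in $T$, with $\operatorname{per}T>0$. Hall's condition for $B\cup B'$ gives
$$|R(B\cap B')|\le|R(B)\cap R(B')|\le|B\cap B'|.$$
The set $B\cap B'$ is a proper subset of one of the two blocks, so it is empty. Hence $R(B)\cap R(B')$ is empty too.

For every family $\mathcal B$ in (3) we have $\operatorname{per}T=\operatorname{per}(T-\mathcal B)\prod_{B\in\mathcal B}\operatorname{per}B$. Expanding the product in $F$ proves (3) when $\operatorname{per}T>0$. When $\operatorname{per}T=0$, every term of (3) vanishes.

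*The Hessians.* Fix $I$ as above. Let $\Theta$ be the product of the factors of the blocks in $I$. Let $\theta_e$ be the product of the factors of the blocks in $I+e$ that contain $e$. For $e\ne f$,
$$F(I+e+f)=\Theta\,\theta_e\theta_f\,(P_{ef}+D_{ef}).$$
Here $D_{ef}=P_{ef}\delta_B/\operatorname{per}B$ if $P_{ef}>0$ and some block $B\subseteq I+e+f$ contains both $e$ and $f$. That block is unique. All other entries of $D$, including the diagonal, are zero.

For such a block, let $\beta$ be the permanent of $I\setminus B$ on $R\setminus R(B)$. Then
$$D_{ef}=\beta\delta_B,\qquad P_{ee}=\beta\operatorname{per}B^{e,f},\qquad P_{ff}=\beta\operatorname{per}B^{f,e}.$$
Put $\kappa_{ef}=|\delta_B|/m(B)$ in this case, and $\kappa_{ef}=0$ otherwise. Then $|D_{ef}|\le\kappa_{ef}\sqrt{P_{ee}P_{ff}}$, and the hypothesis gives $\sum_f\kappa_{ef}\le1$. For every real vector $y$,
$$y^{\mathsf T}Dy\le\sum_{e,f}\kappa_{ef}\,\frac{P_{ee}y_e^2+P_{ff}y_f^2}{2}\le\sum_eP_{ee}y_e^2 .$$
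Thus $P-\operatorname{diag}P+D\preceq P$, and the left side has at most one positive eigenvalue. Up to a positive diagonal congruence and zero rows and columns, it is the Hessian of the $I$-th derivative of the generating polynomial of $F$. Fact B completes the proof. ∎

### 3.5 Computing the Guide

We now write the expansion of Lemma 3 as a sum of values of such a function $F$. Let $A'=A-Q$. We assume that $A'$ has no zero column, since otherwise $Y(A')=0$.

Let $\mathcal K$ be a set of clusters in $A'$. Give each $\sigma\in\mathcal K$ of length $L$ a real *activity* $a_\sigma$ with $|a_\sigma|\le2^{L+1}$. Also give it a *colour*, so that the clusters through any one column have at most three colours. Put
$$\Xi=\sum_{\mathcal S\subseteq\mathcal K}\operatorname{per}(A'-\mathcal S)\prod_{\sigma\in\mathcal S}a_\sigma ,$$
again over families with disjoint rows and columns. This number does not depend on the colouring.

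Let $R$ contain one copy of the rows of $A'$ for each colour, using at least one colour. Put $\eta=\Delta^{-7}$. The set $U$ has three kinds of elements.

- *Wide elements of a column $c$.* For each $\sigma\in\mathcal K$ through $c$, take $\eta$ times column $c$ of $A_\sigma$, placed in the copy with the colour of $\sigma$. Equal vectors for the same $c$ count as one element.
- *Narrow elements of $c$.* For each nonzero entry $(c,r)$, take a vector supported on the first copy of $r$. Choose its value so that the elements of $c$, summed over all copies of $r$, add up to $A(c,r)$.
- *Plugs.* Take a unit vector on each row of $R$.

A wide element of $c$ that meets a copy of $r$ is determined by its colour and by at most five further rows, out of at most $\Delta$ candidates. There are at most $3\Delta^5$ such elements. Since $3\Delta^5\eta<1$, the narrow values are positive.

By Lemma 4, the wide elements coming from $\sigma$ form a block $B_\sigma$ with $m(B_\sigma)\ge\eta^{4L}z^{L/6}$. Put $\delta_B=\sum_{\sigma:B_\sigma=B}a_\sigma$. Call $T\subseteq U$ *admissible* if it contains exactly one element of each column, and plugs all but one copy of each row.

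**Lemma 6.** *These numbers $\delta_B$ satisfy the hypothesis of Lemma 5, and $\Xi=\sum_{T\text{ admissible}}F(T)$.*

*Proof.* A strand of length $L$ through a given column is specified by the position of that column's lane and by its turns. There are at most $(L+1)(2\Delta)^{L+1}\le\Delta^{5L}$ such strands. Also $|B_\sigma|\le4L\le\Delta^{2L}$ and $2^{L+1}\le\Delta^{2L}$. So for each column $c$ and each $L$,
$$\sum_{\substack{\sigma\text{ through }c\\ \text{of length }L}}\frac{|B_\sigma|\,2^{L+1}}{m(B_\sigma)}\le\big(\Delta^{37}z^{-1/6}\big)^L\le2^{-L}. \tag{4}$$
Summing over $L$ gives the hypothesis.

Now sum (3) over admissible $T$, and expand each $\delta_B$ into activities. In a nonzero term, no plug lies on a row of a chosen block. Each row of $A'$ has one unplugged copy, and each column has one chosen element. So the chosen clusters have disjoint rows and columns in $A'$.

Fix such a family $\mathcal S$. Every remaining row chooses its unplugged copy freely, and every remaining column chooses its element freely. In any matching of these columns to these rows, the choices for a matched pair $(c,r)$ sum to $A(c,r)$. The total is $\operatorname{per}(A'-\mathcal S)$. ∎

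**Proposition 7.** *(a) $\sum_\sigma Y(A-\sigma)\le N\,Y(A)$, where the sum is over all clusters. (b) There is an FPRAS for $Y(A-Q)$, given any matching $Q$.*

*Proof.* (a) Take $A'=A$, all clusters, one colour and $a_\sigma=J(\sigma)$. By Lemma 3, $\Xi=Y(A)$ and $\partial\Xi/\partial a_\sigma=Y(A-\sigma)$. For every $T$,
$$\frac{\partial F(T)}{\partial\delta_B}\le\frac{F(T)}{\operatorname{per}B+\delta_B}\le\frac{2F(T)}{m(B)} .$$
Lemma 6 gives $Y(A-\sigma)\le2Y(A)/m(B_\sigma)$. Sum over $\sigma$ using (4).

(b) *Truncation.* Let $L_0=\lceil\log_2(8N/\varepsilon)\rceil$. Take all clusters of $A'=A-Q$, one colour and $a_\sigma=J(\sigma)$. Then set $a_\sigma=0$ for the clusters longer than $L_0$, and call the resulting sum $\Xi_0$.

The size of $B_\sigma$ determines the length of $\sigma$. So this change only removes some factors $1+\delta_B/\operatorname{per}B$ from each $F(T)$. By (4), their deviations from $1$ sum to at most $N2^{-L_0}\le\varepsilon/8$. Since every $F(T)$ is nonnegative,
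$$(1-\varepsilon/8)\,\Xi_0\le Y(A')\le e^{\varepsilon/8}\,\Xi_0 .$$
It suffices to estimate $\Xi_0$. From now on, $\mathcal K$ consists of the clusters of $A'$ of length at most $L_0$. We can list them, together with $J(\sigma)$ and $\operatorname{per}A_\sigma$, in polynomial time.

*Colouring.* In each component of $G-\{s,t\}$, give every junction a level equal to its distance from a fixed junction. Colour $\sigma$ by $\lfloor d/L_0\rfloor$, where $d$ is the lowest level at which it turns. All its turns are at levels in $[d,d+L_0]$. A cluster through a column of lane $e$ turns at an end of $e$. So for a fixed column, $d$ lies among $L_0+2$ consecutive integers, and at most three colours occur.

*Evaluating $F$.* The clusters of one colour turn within $2L_0$ consecutive levels. In a planar graph, these levels induce a subgraph with a tree decomposition of width $O(L_0)$, computable in polynomial time (Baker 1994; Eppstein 1999).

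In each bag, replace every junction by all rows and wide elements of this colour that belong to lanes at that junction. This increases the width by a factor depending only on $\Delta$. By Lemma 4, the result is a tree decomposition covering every incidence between a row and a wide element of this colour. Narrow elements and plugs are leaves of the incidence graph, and different colours share no rows.

The incidence graph of $U$ and $R$ therefore has treewidth $O_\Delta(L_0)$. Dynamic programming over the matched subset of each bag computes $\operatorname{per}T$ for any $T$. It takes time $2^{O_\Delta(L_0)}$ times a polynomial, which is polynomial. Hence $F(T)$ is computable exactly in polynomial time.

*Applying Fact A.* Take $\mu=F$. It is positive on the set of all plugs, and its generating polynomial is log-concave by Lemmas 5 and 6. Its values are rationals of polynomial bit length, so $\log\mathcal R$ is polynomial. Let $\nu$ be the indicator of the complements of admissible sets. These are the bases of a partition matroid. Fact A now estimates $\Xi_0$. ∎

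*Proof of Theorem 1.* The FPRAS follows from (2) and Proposition 7(b).

For the sampler, list the external entries of a perfect matching along the route from $s_1$, then along the route from $s_2$, and so on. A *prefix* consists of an initial part of this list and the internal entries of the lanes that this part both enters and leaves. The good prefixes form a tree of depth at most $N$. Children are found by trying every possible next external entry. Candidates that extend to no perfect matching will have guide zero and are never visited.

A prefix is complete when all $k$ routes are finished. Its weight is $\prod_{e\text{ unused}}1/w_e$, which is proportional to $\pi(x)$ for the flow $x$ it describes. Each $x$ arises from $(k!)^2$ complete prefixes. So $\omega(Q)$ is the weight of the good perfect matchings containing $Q$, and $\omega_0=Y(A)$.

Take $g(Q)=Y(A-Q)$. All entries of $Q$ equal $1$, so $g(Q)\ge\omega(Q)$. The sum of $g$ at depth $j$ is the weight of the perfect matchings $M$ for which the depth-$j$ prefix $Q$ and the remainder $M\setminus Q$ are both good.

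If such an $M$ is not good, each of its bad strands meets both parts, and so contains the last turn of $Q$. The union of these strands is then a single cluster $\sigma$, and $M\setminus\sigma$ is good. By Proposition 7(a),
$$\sum_{Q\text{ at depth }j}g(Q)\le Y(A)+\sum_\sigma Y(A-\sigma)\le(N+1)\,Y(A).$$
Thus (1) holds with $K=N+1$. Lemma 2 and Proposition 7(b) give the sampler. ∎

## 4 Traffic Routing on General Networks

### 4.1 Sampling up to the Spectral Threshold

Let $W$ be a nonnegative rational matrix, viewed as a weighted digraph on a set $V$, with spectral radius $\rho(W)$. Let $S,S'\subseteq V$ be disjoint sets of size $k$. A *linkage* is a set of $k$ vertex-disjoint directed paths from $S$ to $S'$, with any pairing of the ends. Its weight is the product of its arc weights. A max flow computation decides whether a linkage exists, and we assume that one does.

**Theorem 8.** *If $\rho(W)\le1$, the total weight of the linkages has an FPRAS, and the distribution proportional to weight has a sampler. The number $k$ is part of the input.*

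*Proof.* Delete loops, arcs entering $S$ and arcs leaving $S'$. No linkage uses them, and $\rho$ does not increase. Multiply $W$ by $1-\varepsilon/(4|V|)$. This changes the weight of every linkage by a factor in $[1-\varepsilon/4,1]$, and makes $\rho(W)<1$.

The vector $h=(I-W)^{-1}\mathbf 1$ is positive and satisfies $Wh=h-\mathbf 1$. Let each $u\notin S'$ independently choose one *arrow*. It chooses $(u,v)$ with probability $W_{uv}h_v/h_u$, and the loop $(u,u)$ with probability $1/h_u$.

A given linkage is contained in the chosen arrows with probability equal to its weight times $\prod_{v\in S'}h_v/\prod_{u\in S}h_u$. The chosen arrows contain at most one linkage. So it suffices to estimate the probability that they contain one.

We claim that this happens exactly when the chosen arrows can be matched bijectively to $V\setminus S$, each arrow to one of its ends. Given a linkage, match its arrows to their heads and all other arrows to their tails.

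Conversely, take such a matching. The arrow of $u\in S$ must be matched to its head $v$. If $v\notin S'$, then $v$ is already taken, so its own arrow is also matched to its head. Continue in this way. No vertex is entered twice, and no vertex of $S$ is entered. The walks from $S$ are therefore disjoint paths, and they end in $S'$.

The sets of arrows that can be matched in this way are the bases of a transversal matroid. Let $\mu$ give each basis the product of its arrow probabilities. Let $\nu$ indicate the complements of the sets with one arrow at each $u\notin S'$. Facts A and B give the FPRAS.

To sample, grow the paths in a fixed order. The completions of a partial linkage are the linkages of a subdigraph, with the current tip as a source. Its spectral radius is still at most $1$. So Lemma 2 applies with $g=\omega$ and $K=1$. ∎

### 4.2 Applying the Sampler to Road Maps

**Junctions that hold one path.** Suppose that inner junctions have degree at most three, or that $k=1$. Then the paths of a flow share no inner junction. Remove any direct $s$–$t$ lanes, since every max flow uses them. Replace $s$ and $t$ by one copy for each remaining path, and let $W_{uv}$ be the total weight of the lanes from $u$ to $v$. Sample a linkage, and choose among parallel lanes in proportion to weight.

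This samples $\pi$ whenever the restriction of $W$ to inner junctions has spectral radius at most $1$. No planarity is needed. For degree three it is enough that $w_e\le1/3$.

**One-way lanes.** Take lanes as the vertices, with $W_{ef}=w_f$ when a vehicle may continue from $e$ into $f$. Attach a source vertex and a destination vertex for each unit of flow. Degrees and capacities are now arbitrary. Routes never repeat or share a lane, although a route may pass a junction twice, as turn restrictions sometimes require.

For example, take $\lambda=0.95$ per metre, a value used by Suriyanarayanan et al. The condition holds if each lane continues into at most six lanes, all at least 35 metres long, because $6\cdot0.95^{35}<1$.

### 4.3 Complexity beyond the Threshold

Let $\rho$ denote the spectral radius of the weighted adjacency matrix on inner junctions.

**Theorem 9.** *Fix rationals $\lambda\in(0,1)$ and $\gamma>0$. Unless NP = RP, there is neither a sampler for $\pi$ nor an FPRAS for $Z$ on any of the following classes, even with $k=1$:*

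1. *simple undirected planar networks with unit lengths and degrees at most $10/\lambda^2$;*
2. *directed planar networks with unit lengths and $\rho\le1+\gamma$;*
3. *simple undirected networks with equal lengths and $\rho\le1+\gamma$.*

The proof is in the Appendix. Part 1 shows that Theorem 1 needs an inverse-polynomial bound on the weights. Parts 2 and 3 show that Theorem 8 is sharp.

## 5 Conclusion

We gave polynomial-time samplers for length-weighted max flows in two regimes, one for planar networks with shared junctions and one for vertex-disjoint paths in arbitrary networks. The second regime is best possible in terms of the spectral radius. These guarantees are theoretical: the polynomials have high degree, and the constant in Theorem 1 is far from practical. It remains open to find the best constant there, to remove planarity from that theorem, and to handle roads with several indistinguishable lanes.

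## Appendix

### A.1 Proof of Lemma 4

**The graph of a cluster.** Form a multigraph $H$ whose nodes are the turns of $\sigma$, with lane $e_i$ joining $\tau_{i-1}$ to $\tau_i$. If $\sigma$ is open, merge the first and last turn at each junction into one node. Let $x$ and $y$ be the nodes of $\tau_0$ and $\tau_L$. Then $H$ has an Euler trail from $x$ to $y$.

The graph $H$ has no bridge. If $\sigma$ is closed, $H$ is a cycle. If $\sigma$ is open, each lane lies in a bad strand. It therefore lies between the first and last turn at some junction, and hence on a closed trail of $H$.

If $x\ne y$, the Euler trail shows that every $x$–$y$ cut has odd size, hence size at least three. So $H$ has three edge-disjoint $x$–$y$ paths. Deleting the shortest leaves a subgraph $H_0$ with all degrees even and at least $2L/3$ lanes. If $x=y$, take $H_0=H$.

**The matrix.** Within the rows and columns of $\sigma$, keep all internal entries of $e_1,\dots,e_L$. Also keep $(c_{e,v},r_{f,v})$ whenever $e$ and $f$ both occur in the turns of one node at junction $v$. Every such entry is at least $1$, including when $e=f$.

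A lane occurs in at most two turns, and each junction has at most one merged node. So $c_{e,v}$ keeps at most four rows besides $r_e$ and $r_{e,v}$. The column $c_e$ has two rows.

Fix columns $c\ne c'$. We must show that $\operatorname{per}A_\sigma^{c,c'}\cdot\operatorname{per}A_\sigma^{c',c}\ge z^{L/3}$. Place each column of a lane $e_i$ at the midpoint of that lane. If $\sigma$ is open, place the column of $\tau_0$ at $x$. Let $p,p'$ be the positions of $c,c'$.

**Case $p\ne p'$.** Subdivide $H$ at those of $p,p'$ that are midpoints. A *$(p,p')$-flow* is an orientation of some edges for which out-degree minus in-degree equals $\mathbf 1_x+\mathbf 1_p-\mathbf 1_y-\mathbf 1_{p'}$. Every cut has at least two edges. By the max-flow min-cut theorem, both a $(p,p')$-flow and a $(p',p)$-flow exist.

A $(p,p')$-flow gives a perfect matching of $A_\sigma^{c,c'}$, as follows. At a node at junction $v$, collect the column $c_{e,v}$ of each incoming lane and the row $r_{f,v}$ of each outgoing lane. If $\sigma$ is open, add the available copies of the column of $\tau_0$ at $x$, and the row of $\tau_L$ at $y$. At each node the columns and rows are equal in number, and we match them by kept entries.

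Now complete the matching inside each lane. An unsubdivided lane contributes $1$ if it is traversed, and at least $z$ if it is not. A subdivided lane $e$ carries flow on exactly one half. Let $v$ be the junction of the node on that half, and let $u$ be the other end of $e$ in $G$. Use these entries:

| Change in lane $e$ | Internal entries used | Weight |
|---|---|---|
| $c_e$ doubled | $(c_e,r_{e,u}),\ (c_e,r_{e,v}),\ (c_{e,u},r_e)$ | $1$ |
| $c_{e,u}$ doubled | $(c_{e,u},r_{e,u}),\ (c_{e,u},r_e),\ (c_e,r_{e,v})$ | $z_e$ |
| $c_{e,v}$ doubled | $(c_{e,u},r_{e,u}),\ (c_{e,v},r_e),\ (c_e,r_{e,v})$ | $z_e$ |
| $c_e$ deleted | $(c_{e,u},r_{e,u}),\ (c_{e,v},r_e)$ | $z_e$ |
| $c_{e,u}$ or $c_{e,v}$ deleted | $(c_e,r_{e,u})$, and the remaining column with $r_e$ | $1$ |

A column that is doubled in one permanent is deleted in the other. So each subdivided lane contributes at least $z$ to the product.

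Let $D$ be the edge set of one of the two flows. The sets $D$ and $D\triangle H_0$ have the same degree parities, and no lane of $H_0$ lies entirely in both. So for one of them, say $D'$, at least $L/3$ lanes do not lie entirely in $D'$. Each of these lanes is subdivided or is disjoint from $D'$.

By parity, $D'$ contains two edge-disjoint paths, possibly trivial, that pair up $x,y,p,p'$. Each of the three pairings can be oriented as a $(p,p')$-flow or as a $(p',p)$-flow. Use this flow for its permanent, and any flow for the other. The product is at least $z^{L/3}$.

**Case $p=p'$.** Both columns belong to one lane $e=uv$. Up to exchanging $u$ and $v$, its columns after overwriting are $\{c_e,c_e,c_{e,u}\}$, $\{c_{e,u},c_{e,u},c_e\}$ or $\{c_{e,u},c_{e,u},c_{e,v}\}$. These match the three rows of $e$ with weight $1$, $z_e$ and $z_e^2$ respectively. One of $c,c'$ is not $c_e$, so $e$ contributes at least $z$ to the product.

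Match everything else as above, using an $x$–$y$ path that avoids $e$ and has at most $L/2$ lanes. This path is trivial if $x=y$. Otherwise two of the three edge-disjoint paths avoid $e$, and we take the shorter. Every lane off the path contributes at least $z$, so the product is at least $z^{L/2}$. ∎

### A.2 Proof of Theorem 9

The Hamiltonian cycle problem is NP-complete for cubic planar graphs (Garey, Johnson and Tarjan 1976). It is also NP-complete for planar digraphs with in- and out-degrees at most two (Plesník 1979). By trying each edge as the closing edge, it reduces to the Hamiltonian path problem with prescribed ends.

Take such an instance on $n$ vertices. Replace each edge by a copy of a two-terminal gadget whose simple terminal-to-terminal paths have total weight $\Gamma\ge3^{n+2}$. Attach $s$ and $t$ to the prescribed ends by one lane each, so that $k=1$.

Up to a common factor, a Hamiltonian path now has weight $\Gamma^{n-1}$. All other paths together have weight at most $3^n\Gamma^{n-2}\le\Gamma^{n-1}/9$. A sampler or an FPRAS would therefore decide the instance with bounded error, which implies NP = RP. It remains to give the gadgets.

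1. A *diamond* consists of $d=\lceil2/\lambda^2\rceil$ parallel two-lane paths. Its weight is $d\lambda^2\ge2$. Put $2n+4$ diamonds in series. The network is planar and simple, and its degrees are at most $3d+1\le10/\lambda^2$.

2. Put $b\ge2n+4$ directed diamonds in series, followed by a directed path of $r$ lanes. Choose $r\ge0$ as large as possible subject to $\Gamma\ge3^{n+2}$. Then $\Gamma<3^{n+2}/\lambda$. Every passage through a gadget has $2b+r$ lanes, and at most two gadgets leave each original vertex. Hence $\rho^{2b+r}\le2\Gamma$. A suitable $b=O(n)$ gives $\rho\le1+\gamma$.

3. Give every lane weight $w=\lambda^\ell\le\min(1/4,\gamma/8)$. The gadget is a clique on $q=\lceil(1+\gamma/2)/w\rceil$ vertices, two of which are joined to the terminals by one lane each. All row sums are at most $1+\gamma$, so $\rho\le1+\gamma$. Counting passages through $j=\lfloor\gamma/(4w)\rfloor-1$ further clique vertices gives
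$$\Gamma\ge w^3\prod_{i=0}^{j-1}\big((q-2-i)w\big)\ge w^3(1+\gamma/4)^j .$$
This exceeds $3^{n+2}$ for a suitable $\ell$ with $1/w=O(n)$.

All three networks have polynomial size. ∎
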